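# Dimension Reduction Transformations with Lipschitz Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intrinsic dimension of a discriminant problem is the least number of coordinates of an invertible transformation that attain the Bayes error. Its dependence on the regularity of the transformation is studied. For every problem with $k$ classes in $\mathbb R^p$, the Bayes error is attained exactly by the first coordinate of a homeomorphism whose inverse is Lipschitz with constant $k+1$. On bounded sets, the homeomorphism can be given any modulus of continuity $\omega$ such that $\omega(s)/s\to\infty$ as $s\to0$. In contrast, there are normal models in which no coordinate can be dropped if the homeomorphism is locally Lipschitz, or if its inverse is continuously differentiable. The proof combines rapid oscillations with a Monge–Ampère equation.

*AMS subject classifications:* 62H30, 26B35, 35J96.

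*Key words and phrases:* Bayes error, intrinsic dimension, Lipschitz homeomorphism, modulus of continuity.

## 1. INTRODUCTION: INTRINSIC DIMENSION AND REGULARITY

An individual with feature vector $x\in\mathbb R^p$, $p\ge2$, is to be allocated to one of $k\ge2$ classes. Velilla and Hernández (2001) call an invertible transformation $y=t(x)$ a *dimension reduction transformation* (d.r.t.) when $r<p$ of its coordinates classify as well as $x$ does. The least number of coordinates that can do this is the *intrinsic dimension* of the problem.

Their general theory allows all measurable transformations, a class so large that a whole vector can be stored in one number. For problems with densities they require $t^{-1}$ to be continuously differentiable. This requirement is used only through the change of variable formula, which is equally valid when $t^{-1}$ is Lipschitz. It is natural to ask whether the intrinsic dimension is affected by the choice between these two hypotheses. This paper shows that the effect is as large as possible: under the first the intrinsic dimension can be $p$, and under the second it is always one. This section fixes notation and gives two preliminary results.

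Let $\mathbf g$ be the class label, $\mu$ the distribution of $x$, $\pi_i(x)=P[\mathbf g=i\mid x]$ the posterior probabilities and $L^*$ the Bayes error. For $t=(t_1,\dots,t_p)$, put $\mathbf y_r=(t_1(x),\dots,t_r(x))$ and let $L_r(t)$ be the least probability of error among rules based on $\mathbf y_r$. Lebesgue measure is denoted by $m_p$, the Euclidean norm by $|\cdot|$ and the operator norm by $\|\cdot\|$. Homeomorphisms and bi-Lipschitz maps always take $\mathbb R^p$ onto itself.

**Lemma 1** *$L_r(t)=L^*$ if, and only if, there is a Borel map $d:\mathbb R^r\to\{1,\dots,k\}$ such that $\pi_{d(\mathbf y_r)}(x)=\max_j\pi_j(x)$, a.e. $(\mu)$.*

**Proof.** The error of $d$ is $L^*+E[\max_j\pi_j(x)-\pi_{d(\mathbf y_r)}(x)]$, and the value $L_r(t)$ is attained by a Bayes rule for $(\mathbf y_r,\mathbf g)$. ■

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. For a map $F$ and a ball $B$, write

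$$\|F\|_B=\sup_{x\in B}|F(x)|+\sup_{x\ne x'\in B}\frac{|F(x)-F(x')|}{\omega(|x-x'|)}.$$

The moduli of interest satisfy

$$\omega(s)/s\to\infty\quad\text{as } s\to0. \tag{1}$$

Examples are $s^\alpha$ with $0<\alpha<1$, and moduli equal to $s\log\log(1/s)$ near zero. Under (1), $\|F\|_B$ is finite for every Lipschitz $F$.

**Lemma 2** *Assume (1). Let $t$ be Lipschitz and $\|t^{(j)}-t\|_B\to0$. If the maps $\Theta_j$ have bounded Lipschitz constants and converge uniformly to the identity, then $\|\Theta_j\circ t^{(j)}-t\|_B\to0$.*

**Proof.** See appendix 6.1. ■

## 2. REDUCTION TO ONE COORDINATE

The main result says that, up to a null set, every finite Borel partition is the image under a Lipschitz homeomorphism of a partition that depends on a single coordinate.

**Theorem 3** *Let $\mu$ be any Borel probability on $\mathbb R^p$, let $R_1,\dots,R_k$ be a Borel partition, and let $\omega$ satisfy (1). Given a ball $B_0$ and $\delta_0>0$, there is a homeomorphism $t$ such that:*

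*i) $t^{-1}$ is Lipschitz on $\mathbb R^p$ with constant $k+1$;*

*ii) $\|t\|_B<\infty$ for every ball $B$, and $\|t-\mathrm{id}\|_{B_0}\le\delta_0$;*

*iii) there are disjoint Borel sets $T_1,\dots,T_k\subseteq\mathbb R$ with $t_1(x)\in T_i$ for $\mu$-almost every $x\in R_i$, $i=1,\dots,k$.*

**Proof.** See section 4. ■

**Corollary 4** *Every discriminant problem with $k$ classes has a d.r.t. that satisfies i), ii) and $L_1(t)=L^*$. Given $\eta>0$, and allowing the constant in i) to depend also on $\eta$, one can require in addition that*

$$\max_i\,\bigl|P[\mathbf g=i\mid t_1(x)]-\pi_i(x)\bigr|\le\eta,\quad a.e.\ (\mu). \tag{2}$$

**Proof.** Apply theorem 3 to the regions of a Bayes rule and use lemma 1. For (2), first divide these regions into finitely many Borel cells on which every $\pi_i$ varies by at most $\eta$. The cell containing $x$ is almost surely a function of $t_1(x)$. Hence $P[\mathbf g=i\mid t_1(x)]=E[\pi_i(x)\mid t_1(x)]$ lies between the infimum and the supremum of $\pi_i$ on that cell. ■

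Multiplying $t$ by $k+1$ gives a d.r.t. to one coordinate that never decreases the distance between two feature vectors.

## 3. CONTINUOUS CASE

Suppose that the classes have positive prior probabilities and densities $f_1,\dots,f_k$. If $\phi=t^{-1}$ is locally Lipschitz, the area formula (Evans and Gariepy, 1992, chap. 3) shows that $y=t(x)$ has class densities

$$f_{y,i}(y)=f_i[\phi(y)]\,|\det D\phi(y)|. \tag{3}$$

The transformations of corollary 4 therefore turn continuous problems into continuous problems, and bounded densities into bounded densities. This section shows that three natural improvements of that corollary are impossible.

### 3.1 Limits of the reduction

Put $O_i=\{x:\pi_i(x)>\pi_j(x)\text{ for all }j\ne i\}$.

**Theorem 5** *Suppose that the densities are positive and continuous, that ties between posterior probabilities have probability zero, and that $\bigcap_{i\in I}\overline{O_i}$ is nonempty and bounded for some nonempty set $I$ of labels. If the homeomorphism $t$ is locally Lipschitz, or has a continuously differentiable inverse, then $L_r(t)>L^*$ for every $r<p$.*

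**Proof.** In both cases $t$ is locally Lipschitz on a dense open set $U$. In the second case take $U=\phi(\{\det D\phi\ne0\})$. This set is dense because, by the area formula, $\det D\phi$ cannot vanish on a ball.

Suppose that $L_r(t)=L^*$ with $r<p$, and put $V=\{0\}\times\mathbb R^{p-r}$. By lemma 1 there are a rule $d$ and a Lebesgue null set $Z$ such that $d(\mathbf y_r)=i$ on $O_i\setminus Z$ for every $i$. The set $t(Z\cap U)$ is also null. For $v\in V$ and $i\neq j$, the rule must then equal both $i$ and $j$ at almost every point of the open set

$$t(O_i\cap U)\cap[t(O_j\cap U)+v].$$

This set is therefore empty. Since $U$ is open and dense, $t(O_i)\cap[t(O_j)+v]$ is empty too.

The union of the sets $t(O_j)$ is dense, so the open set $t(O_i)+V$ is contained in $t(\overline{O_i})$. Thus every $t(\overline{O_i})$ is invariant under translation by $V$. The same holds for the nonempty compact set $t(\bigcap_{i\in I}\overline{O_i})$, which is impossible. ■

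Theorems 6 to 8 of Velilla and Hernández (2001) concern the stronger property that $\pi=(\pi_1,\dots,\pi_k)$ is itself a function of $\mathbf y_r$. For this property a Lipschitz inverse does not produce a collapse to one coordinate.

**Theorem 6** *Suppose that the densities are positive and continuously differentiable, and that $t$ is a homeomorphism with locally Lipschitz inverse. If $\pi(x)=h(\mathbf y_r)$, a.e. $(\mu)$, for some Borel $h$, then $r\ge\max_x\operatorname{rank}D\pi(x)$.*

**Proof.** Let $U$ be the open set where the rank is maximal. Let $S$ consist of the $y\in t(U)$ at which $D\phi$ exists and is invertible, and $\pi[\phi(y)]=h(\mathbf y_r)$. By (3), $m_p(S)>0$. By Fubini's theorem, almost every $y\in S$ is a limit of other points of $S$ along each coordinate line through $y$. At such a point the last $p-r$ columns of $D\pi[\phi(y)]D\phi(y)$ vanish. ■

### 3.2 Examples

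Take two equally likely classes $N_p(0,I_p)$ and $N_p(0,2I_p)$. Then $O_1$ is the ball $|x|^2<2p\log2$, and theorem 5 applies with $I=\{1\}$.

Next take $k=p+1$ normal classes with a common positive definite covariance matrix and affinely independent means. The map $x\mapsto(\log[\pi_i(x)/\pi_k(x)])_{i\le p}$ is an affine bijection. Hence the sets $\overline{O_i}$ have exactly one common point, and $D\pi$ has rank $p$. For this model the least numbers of coordinates are as follows.

| Class of homeomorphisms | To retain the Bayes error | To retain the posteriors |
|---|---|---|
| $t^{-1}$ continuously differentiable | $p$ | $p$ |
| $t$ locally Lipschitz | $p$ | $p$ |
| $t^{-1}$ Lipschitz | $1$ | $p$ |

In particular, $\eta$ cannot in general be zero in (2). The examples also show that condition (1) is exact.

**Corollary 7** *Let $\omega$ be a modulus. Every discriminant problem in $\mathbb R^p$ admits a homeomorphism with $L_1(t)=L^*$ and $\|t\|_B<\infty$ for all balls $B$ if, and only if, $\omega$ satisfies (1).*

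**Proof.** Sufficiency follows from corollary 4. If (1) fails, then $\omega(s_j)\le cs_j$ for some $c$ and some sequence $s_j\to0$. Cutting a segment in $B$ into pieces of length $s_j$ and one shorter piece gives $|t(x)-t(x')|\le c\|t\|_B(|x-x'|+s_j)$. So $t$ is locally Lipschitz, and theorem 5 excludes $L_1(t)=L^*$ in either example. ■

## 4. CONSTRUCTION OF THE TRANSFORMATION

Fix $\mu$, $R_1,\dots,R_k$ and $\omega$ as in theorem 3. Most of the probability can be sorted by pushing each class into its own family of thin slabs orthogonal to the first axis. To reach zero error this has to be repeated infinitely often, and each repetition compresses distances. The inverse will remain Lipschitz because the points not yet sorted are kept so stretched that they can absorb the next compression.

For a bi-Lipschitz $t$, write $\phi=t^{-1}$ and let $\Lambda(t)=\operatorname{ess\,sup}\|D\phi\|$ be the Lipschitz constant of $\phi$.

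**Definition 8** *A point $x$ is $\varepsilon$-loose for $t$ if there is a unit vector $u$ such that $|D\phi\,u|\le\varepsilon$ a.e. in a neighborhood of $t(x)$. It is $\varepsilon$-free if $\|D\phi\|\le\varepsilon$ a.e. in a neighborhood of $t(x)$. A set $C$ is pure if every $C\cap R_i$ is compact. A pure set is sorted by $t$ if the sets $t_1(C\cap R_i)$ are pairwise disjoint.*

Here and below, "a.e." for derivatives refers to $m_p$. A loose point is stretched in one direction, and a free point in all directions. Both kinds of points form open sets. A sorted set remains sorted after a sufficiently small uniform change of $t$ on it.

All modifications will have the form $\tilde t=\psi^{-1}\circ t$ with $\psi$ bi-Lipschitz. The new inverse is $\phi\circ\psi$, and the chain rule holds a.e. Hadamard's theorem will be used in the following form: a $C^1$ map of $\mathbb R^p$ whose Jacobian matrix is everywhere invertible, with bounded inverse, is a diffeomorphism.

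**Lemma 9** *Let $\psi$ have Lipschitz constant at most $A$. If $x$ is $\varepsilon$-free for $t$, it is $A\varepsilon$-free for $\tilde t$. If $x$ is $\varepsilon$-loose for $t$ and $\psi$ is $C^1$ near $\tilde t(x)$, it is $2A\varepsilon$-loose for $\tilde t$.*

**Proof.** The first assertion is the chain rule. For the second, choose a unit vector $\tilde u$ with $D\psi[\tilde t(x)]\tilde u=cu$, so that $|c|\le A$. Near $\tilde t(x)$ the vector $D\psi\,\tilde u$ is as close to $cu$ as desired, and $D\phi$ is bounded. ■

### 4.1 Three operations

The first operation converts stretching in one direction into stretching in all directions, for most of the probability. It is essential that $\varepsilon_0$ below does not depend on $\varepsilon$ or $\delta$.

**Lemma 10** *For each $\beta\in(0,1)$ there is $\varepsilon_0=\varepsilon_0(\beta,p)>0$ with the following property. Let $t$ be bi-Lipschitz with $\Lambda(t)\le1$, and let $W$ be a bounded open set of $\varepsilon_0$-loose points. Given $\varepsilon,\delta>0$ and a ball $B$, there is a bi-Lipschitz $\tilde t$, equal to $t$ outside a compact subset of $W$, such that $\|\tilde t-t\|_B\le\delta$, $\Lambda(\tilde t)\le\Lambda(t)+\beta$ and, for $\tilde t$:*

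*i) the points of $W$ that are not $\beta$-free have $\mu$-measure at most $\delta$;*

*ii) the points of $W$ that are neither $\beta$-free nor $\varepsilon$-loose have an image under $\tilde t$ of Lebesgue measure at most $\delta$.*

**Proof.** *Profiles.* Put $\alpha=\beta/4$. Take a smooth function $F_0$ of period one with $0<1+F_0'\le1+\alpha$ and $1+F_0'(0)<\alpha$. Let $F:\mathbb R^{p-1}\to\mathbb R^{p-1}$ apply $F_0$ to each coordinate. Then $\|DF\|\le1$ and $\mathrm{id}+F$ is a diffeomorphism. The set

$$O=(\mathrm{id}+F)\bigl(\{\|I+DF\|<\alpha\}\bigr)$$

is open, nonempty and $\mathbb Z^{p-1}$-periodic.

Take a smooth periodic $b_0\ge0$, not identically zero, with support in $O$. For a large integer $n$, every line with direction $v=(1,n,\dots,n^{p-2})$ meets $\{b_0>0\}$, since such lines are $O(1/n)$-dense modulo one. Define

$$b(z)=\frac{b_0(z)}{\int_0^1b_0(z-sv)\,ds},\qquad H(z)=\int_0^1s\,[b(z-sv)-1]\,ds.$$

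Both functions are smooth and periodic, and $\int_0^1b(z-sv)\,ds=1$. Integration by parts gives

$$-v\cdot\nabla H=b-1. \tag{4}$$

Put $c=\alpha/|v|$. All these objects depend only on $\beta$ and $p$.

*Localization.* Let $\nu$ be the image of $\mu$ under $t$. Choose finitely many disjoint open cubes $Q\subseteq t(W)$, each with a unit vector $u$ such that $|D\phi\,u|\le\varepsilon_0$ a.e. on $Q$, and compact sets $S_Q\subset Q$, so that

$$(\nu+m_p)\Bigl(t(W)\setminus\bigcup_Q S_Q\Bigr)\le\delta/2. \tag{5}$$

To do this, cover a large compact subset of $t(W)$ by a fine grid whose hyperplanes are $\nu$-null.

In one such cube, use orthonormal coordinates $y=(z,s)$ with $s$ along $u$. Let $\rho$ be smooth with compact support in $Q$, with $0\le\rho\le1$ and $\rho=1$ near $S_Q$. Put $\kappa=\min\{\varepsilon/4,\delta/2,1/2\}$. For $h>0$ and $\tau\in[0,1]$, let $\vartheta(y)=(z-csv)/h+\tau v$ and

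$$\psi_1(y)=y+h\rho(y)\bigl(F[\vartheta(y)],0\bigr),\qquad \psi_2(y)=y+\frac{(1-\kappa)h}{c}\,\rho(y)H[\vartheta(y)]\,u.$$

By (4), up to terms $O(h)$ that vanish where $\rho$ is locally constant,

$$D\psi_1=\begin{pmatrix}I+\rho DF&-c\rho DF\,v\\0&1\end{pmatrix},\qquad D\psi_2=\begin{pmatrix}I&0\\(1-\kappa)\rho\,DH/c&1+(1-\kappa)\rho(b-1)\end{pmatrix}.$$

These triangular matrices have diagonal entries bounded away from zero. For small $h$, both maps are therefore diffeomorphisms that preserve $Q$, and their inverses have Lipschitz constants bounded independently of $h$ and $\tau$. Let $\psi=\psi_2\circ\psi_1$ in each cube, let $\psi=\mathrm{id}$ elsewhere, and put $\tilde t=\psi^{-1}\circ t$. By lemma 2, $\|\tilde t-t\|_B\le\delta$ for small $h$ and all $\tau$.

*Lipschitz bound.* Let $P$ be the projection on the $z$ coordinates. For small $h$ one has $\|D\psi_1\|\le1+3\alpha$ and $\|D\psi\|\le A_0$, where $A_0$ depends only on $\beta$ and $p$. Define $\varepsilon_0=\alpha/A_0$. Since $P\psi=P\psi_1$, splitting $D\psi$ into its components orthogonal and parallel to $u$ gives

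$$\|D(\phi\circ\psi)\|\le\Lambda(t)\,\|PD\psi_1\|+\alpha,\quad\text{a.e. on }Q. \tag{6}$$

Hence $\Lambda(\tilde t)\le\Lambda(t)+\beta$.

*Free and loose points.* For small $h$, let $y$ range over a fixed small neighborhood of $S_Q$, so that $\rho=1$ near both $y$ and $\psi_1(y)$. Then $\vartheta[\psi_1(y)]=(\mathrm{id}+F)[\vartheta(y)]$. There are two cases.

- If $\vartheta[\psi_1(y)]\in O$, then $\|PD\psi_1\|<2\alpha$ near $y$. By (6), $\tilde t^{-1}(y)$ is $\beta$-free.
- Otherwise $b\circ\vartheta$ vanishes near $\psi_1(y)$, and there $D\psi_2\,u=\kappa u$, so $|D(\phi\circ\psi_2)u|\le\kappa$. By lemma 9 applied to $\psi_1$, the point $\tilde t^{-1}(y)$ is $4\kappa$-loose.

Since $\tilde t(W)=t(W)$, this and (5) prove *ii)*.

For *i)*, fix $x$ with $t(x)=(z,s_0)\in S_Q$. Write $\psi_1[\tilde t(x)]=\psi_2^{-1}[t(x)]=(z,s)$ and $\sigma=cs/h-\tau$. Then

$$cs_0/h-\tau=\sigma+(1-\kappa)H(z/h-\sigma v).$$

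As a function of $\sigma$, the right side induces a diffeomorphism of $\mathbb R/\mathbb Z$. Its derivative equals $\kappa$ whenever $z/h-\sigma v\notin O$. Thus the second case occurs for a set of $\tau$ of measure at most $\kappa$. By Fubini's theorem, for some $\tau$ it occurs for a set of such $x$ of probability at most $\kappa\,\nu(S_Q)$. Choose $\tau$ in this way in each cube, add, and use (5). ■

The second operation stretches a set of small Lebesgue measure while moving every point very little.

**Proposition 11** *For each ball $B$ and $\eta>0$ there is $\delta>0$ with the following property. Let $U\subseteq B$ be open, and let $E$ be a relatively closed subset of $U$ with $m_p(E)<\delta$. Then there is a map $Y:\mathbb R^p\to\mathbb R^p$ such that $\sup|Y|\le\eta$ and*

$$[Y(y)-Y(y')]\cdot(y-y')\ge|Y(y)-Y(y')|^2\quad\text{for all }y,y'. \tag{7}$$

*Moreover, $Y$ is $C^1$ on $U$, and at each point of $E$ the matrix $DY$ is symmetric with an eigenvalue of at least $1/2$.*

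**Proof.** See appendix 6.2. ■

The third operation sorts free points, at a small cost to the points already sorted.

**Lemma 12** *Let $t$ be bi-Lipschitz with $\Lambda(t)\le1$, and let $C$ be sorted by $t$. Let $K$ be a pure set of $\beta$-free points, disjoint from $C$, and suppose that every point outside $C\cup K$ is $\varepsilon$-loose. Let $0<\gamma<1$ and $A=6k/\gamma$. If $C$ is empty, $A=k+1/2$ may be used instead. Given $\delta>0$ and a ball $B$, there are a bi-Lipschitz $\tilde t$ and a set $\tilde C$ sorted by $\tilde t$ such that*

$$\|\tilde t-t\|_B\le\delta,\qquad\mu(\tilde C)\ge\mu(C\cup K)-\delta,\qquad\Lambda(\tilde t)\le\max\{(1+\gamma)\Lambda(t),A\beta\},$$

*and every point outside $\tilde C$ is $2A\varepsilon$-loose for $\tilde t$.*

**Proof.** In $\mathbb R/\mathbb Z$ take disjoint closed arcs $I_0$, of length $1-\gamma/3$, and $I_1,\dots,I_k$, of length $\gamma/(4k)$. Take smooth probability densities $b_i$ supported in $I_i$, with $b_0\le1+\gamma$ and $\max b_i<A$. For the alternative value of $A$, omit $I_0$, put $b_0=1$ and use arcs of length $1/(k+1/4)$. With $\kappa=\min\{\varepsilon,\delta,1/2\}$, choose periodic functions $H_i$ such that

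$$1+H_i'=\kappa+(1-\kappa)b_i.$$

Put $K_0=C$ and $K_i=K\cap R_i$ for $i\geq1$. Let $\rho_0,\dots,\rho_k$ be a smooth partition of unity with $\rho_i=1$ near $t(K_i)$. For $i\ge1$, choose $\rho_i$ with compact support in the image of the set of $\beta$-free points. Define

$$\psi(y)=y+h\,e_1\sum_{i=0}^k\rho_i(y)H_i(y_1/h-\tau),\qquad\tilde t=\psi^{-1}\circ t.$$

Then

$$D\psi=\operatorname{diag}\Bigl(\kappa+(1-\kappa)\sum_i\rho_ib_i,\ 1,\dots,1\Bigr)+O(h).$$

For small $h$, $\psi$ is a diffeomorphism with $\|D\psi\|\le A$, and the Lipschitz constant of $\psi^{-1}$ is bounded independently of $h$ and $\tau$. By lemma 2, $\|\tilde t-t\|_B\le\delta$ for small $h$. Also, $C$ remains sorted.

Outside the supports of $\rho_1,\dots,\rho_k$ one has $\|D\psi\|\le1+\gamma$. For small $h$, $\psi$ maps these supports into the open set where $\|D\phi\|\le\beta$ a.e. This gives the bound for $\Lambda(\tilde t)$.

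Let $\sigma(x)=\tilde t_1(x)/h-\tau$ modulo one, and put

$$\tilde C=\bigcup_i\{x\in K_i:\sigma(x)\in I_i\}.$$

This set is pure. Two of its points with different labels either both belong to $C$, or have values of $\sigma$ in different arcs. So $\tilde C$ is sorted by $\tilde t$.

If $x\in K_i\setminus\tilde C$, then $D\psi\,e_1=\kappa e_1$ near $\tilde t(x)$, and $x$ is $\kappa$-loose. Points outside $C\cup K$ are $2A\varepsilon$-loose by lemma 9.

Finally, for $x\in K_i$ one has $t_1(x)/h-\tau=\sigma+H_i(\sigma)$ modulo one. The right side maps the complement of $I_i$ onto an arc of length at most $\kappa$. Averaging over $\tau\in[0,1]$ gives a value of $\tau$ for which $\mu[(C\cup K)\setminus\tilde C]\le\kappa$. ■

### 4.2 Iteration

The three operations combine into a cycle that can be repeated.

**Proposition 13** *For each $\gamma\in(0,1/2)$ there is $\varepsilon(\gamma)>0$, depending also on $p$ and $k$, with the following property. Suppose that either*

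*a) $t$ is bi-Lipschitz with $\Lambda(t)\le1-2\gamma$, $C$ is sorted by $t$, and all points outside $C$ are $\varepsilon(\gamma)$-loose; or*

*b) $t=(k+1)\,\mathrm{id}$ and $C$ is empty.*

*Given $\varepsilon',\delta\in(0,1)$ and a ball $B$, there are a bi-Lipschitz $\tilde t$ and a set $\tilde C$ sorted by $\tilde t$ such that $\|\tilde t-t\|_B\le\delta$, $\mu(\tilde C)\ge1-\delta$, and all points outside $\tilde C$ are $\varepsilon'$-loose for $\tilde t$. In case a), $\Lambda(\tilde t)\le\Lambda(t)+2\gamma$. In case b), $\Lambda(\tilde t)\le(k+1/2)/(k+1)$.*

**Proof.** In case *a)* put

$$A=6k/\gamma,\qquad\beta=\gamma/A,\qquad\varepsilon(\gamma)=\varepsilon_0(\beta,p)/2,\qquad\varepsilon=\varepsilon'/(4A),\qquad N=3/\varepsilon.$$

Enlarge $B$ so that it contains $C$.

• Step *i) Distant points.* Replace $t$ by $\Theta\circ t$, where $\Theta(y)=a(|y|)y$. Here $a$ is smooth and nondecreasing, $a(|y|)=1$ on a centered ball containing $t(B)$, and $a=N$ for large arguments. The inverse of $\Theta$ has Lipschitz constant one. So $t$ is unchanged on $B$, $\Lambda(t)$ does not increase, and the points outside $C$ are $\varepsilon_0$-loose by lemma 9. Choose an open ball $B'\supseteq B$ with $\mu(B')>1-\delta/4$, outside which all points are $\varepsilon$-free. Put $W=B'\setminus C$.

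• Step *ii) From loose to free.* For $j=1,2,\dots$, apply lemma 10 with $1/j$ in place of $\delta$, and call the result $t^{(j)}$. Let $V_j$ be its set of $\beta$-free points in $W$. By inner regularity there is a pure set $K^{(j)}\subseteq V_j$ with

$$\mu(V_j\setminus K^{(j)})+m_p[t^{(j)}(V_j\setminus K^{(j)})]\le1/j.$$

Then $\mu(C\cup K^{(j)})\ge\mu(B')-2/j$.

• Step *iii) The remainder.* The set $U_j=t^{(j)}(W\setminus K^{(j)})$ is open and lies in the fixed bounded set $t(W)$. Let $E_j\subseteq U_j$ be the image of those points of $W\setminus K^{(j)}$ that are not $\varepsilon$-loose for $t^{(j)}$. It is relatively closed, and $m_p(E_j)\le2/j$. For large $j$, proposition 11 provides maps $Y_j$ with $\sup|Y_j|\to0$.

Put $\Theta_j=\mathrm{id}+NY_j$. By (7), $\Theta_j$ has Lipschitz constant at most $N+1$ and does not decrease distances. Its range is closed, and is open by invariance of domain, so $\Theta_j$ is onto. The transformation $\hat t^{(j)}=\Theta_j\circ t^{(j)}$ thus satisfies $\Lambda(\hat t^{(j)})\le\Lambda(t)+\beta\le1$, and free points remain free with the same constants.

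Every point $x$ outside $C\cup K^{(j)}$ is $2\varepsilon$-loose for $\hat t^{(j)}$:

- If $x\notin B'$, it is still $\varepsilon$-free.
- If $t^{(j)}(x)\in U_j\setminus E_j$, lemma 9 applies, because $\Theta_j$ is $C^1$ on $U_j$.
- If $t^{(j)}(x)\in E_j$, a unit eigenvector $u$ given by proposition 11 satisfies $|D(\Theta_j^{-1})u|\le2/N$ at $\hat t^{(j)}(x)$. Hence $|D(\Theta_j^{-1})u|\le\varepsilon$ nearby, and $\Lambda(t^{(j)})\le1$ gives the assertion.

By lemma 2, $\|\hat t^{(j)}-t\|_B\to0$. Fix $j$ so large that this norm is at most $\delta/2$, that $C$ is sorted by $\hat t^{(j)}$, and that $\mu(C\cup K^{(j)})\ge1-\delta/2$.

• Step *iv) Sorting.* Apply lemma 12 to $\hat t^{(j)}$, $C$ and $K^{(j)}$, with $2\varepsilon$ and $\delta/2$ in place of $\varepsilon$ and $\delta$. The points outside $\tilde C$ are loose with constant $4A\varepsilon=\varepsilon'$, and $\Lambda(\tilde t)\le\Lambda(t)+2\gamma$.

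In case *b)*, use the same steps with $\gamma=1/2$, $A=k+1/2$ and $\beta=1/(k+1)$. All points are $\beta$-free from the start, so in step *ii)* one takes $t^{(j)}=t$ and $V_j=W$. Then $\Lambda(\hat t^{(j)})\le\beta$, and lemma 12 gives $\Lambda(\tilde t)\le A\beta$. ■

**Proof of theorem 3.** Put $\ell=(k+1/2)/(k+1)$ and $\gamma_n=2^{-n-1}(1-\ell)$. Start from $t^{(0)}=(k+1)\,\mathrm{id}$ and $C_0=\emptyset$. Apply case *b)* of proposition 13 once, and then case *a)* repeatedly. For $n\ge1$ this gives $t^{(n)}$ and a set $C_n$ sorted by it, outside which all points are $\varepsilon(\gamma_n)$-loose, with

$$\Lambda(t^{(n)})\le\ell+2\sum_{1\le j<n}\gamma_j\le1-2\gamma_n,\qquad\mu(C_n)\ge1-\delta_n,\qquad\|t^{(n)}-t^{(n-1)}\|_{B_n}\le\delta_n.$$

The balls and tolerances are chosen as the induction proceeds. The ball $B_n$ contains $B_{n-1}$, $C_{n-1}$ and $\{|x|\le n\}$. If $d_j>0$ is a lower bound for the distances between the sets $t_1^{(j)}(C_j\cap R_i)$, $i=1,\dots,k$, then

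$$\delta_n=2^{-n}\min\{1,\delta_0,d_1/3,\dots,d_{n-1}/3\}.$$

The sequence converges in every norm $\|\cdot\|_B$ to a continuous map $t^{(\infty)}$ that does not decrease distances. As in step *iii)*, this map is a homeomorphism. Hence $t=t^{(\infty)}/(k+1)$ satisfies *i)* and *ii)*.

On $C_n$ one has $|t^{(\infty)}-t^{(n)}|\le d_n/3$, so every $C_n$ is sorted by $t$. By the Borel–Cantelli lemma, $C_\infty=\bigcup_m\bigcap_{n\ge m}C_n$ has probability one. The sets $T_i=t_1(C_\infty\cap R_i)$ are countable unions of compact sets. They are disjoint because any two points of $C_\infty$ lie in a common $C_n$. This proves *iii)*. ■

## 5. FINAL COMMENTS

Reduction to one dimension by Borel isomorphisms was proposed by Pestov (2013) and studied by Hatko (2013). Those maps are discontinuous. Oxtoby and Ulam (1941) showed that homeomorphisms can rearrange measures on a cube with great freedom, but their theorem gives no Lipschitz bound. Singular homeomorphisms with some quantitative regularity have been built for other purposes by Hencl (2011) and, using random translations, by Kovalev (2026). The contribution of theorem 3 is to obtain an exact reduction for every distribution, with a Lipschitz inverse and with every modulus of continuity that is possible at all.

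The obstruction behind theorem 5 is of a familiar topological kind. Related obstructions, and the remedy of adding dimensions, appear in Dupont, Doucet and Teh (2019) and Younes (2020). See also Ren and Lim (2026), and Yang, Zhou and Zhou (2026). Theorem 3 shows that when errors are measured by probability, topology alone does not prevent a reduction. The proof of theorem 5 also needs $t$ to preserve null sets on a dense open set.

The rapid oscillations of lemmas 10 and 12 follow the method of convex integration (Nash, 1954; Gromov, 1986). In the plane, bi-Lipschitz maps that stretch a small set were constructed by Fischer and Kneuss (2019) from a covering theorem of Alberti, Csörnyei and Preiss (2005). The use of a Monge–Ampère potential in proposition 11 was suggested by the argument of Serre (2018). That proposition is proved in full for lack of a reference covering all dimensions, and no priority is claimed for it.

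Theorem 3 is an existence result and does not supply an estimator. The reduced rule is necessarily irregular in general. In the first example of subsection 3.2, $T_1$ cannot contain an open interval, since its preimage under $t_1$ would be an unbounded open set contained, up to a null set, in a ball. The practical conclusion is that a Lipschitz bound on the map from the new coordinates back to the features does not by itself give an informative notion of intrinsic dimension. It remains open whether $t^{-1}$ can always be taken differentiable at every point. The constant $k+1$ is not claimed to be optimal.

## 6. APPENDIX

### 6.1 Proof of Lemma 2

Put $F_j=(\Theta_j-\mathrm{id})\circ t^{(j)}$ and $\eta_j=\sup|\Theta_j-\mathrm{id}|$. It is enough to show that $\|F_j\|_B\to0$, and clearly $\sup|F_j|\le\eta_j$. There is a constant $c$ such that, for $x,x'\in B$ at distance $s>0$,

$$\frac{|F_j(x)-F_j(x')|}{\omega(s)}\le\min\Bigl\{\frac{2\eta_j}{\omega(s)},\ \frac{cs}{\omega(s)}+c\,\|t^{(j)}-t\|_B\Bigr\}.$$

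Use the first bound for $s>s_0$ and the second for $s\le s_0$. Let $j\to\infty$, and then let $s_0\to0$ using (1). ■

### 6.2 Proof of Proposition 11

Assume that $\eta\le1$ and that $B$ has center $0$ and radius $a$. Let $\Omega'$ and $\Omega$ be the concentric open balls of radii $a+2$ and $a+3$. For $0<\delta<1$, let $\mathcal G$ be the set of $g\in L^\infty(\Omega)$ with $\delta\le g\le1$. In the weak* topology, $\mathcal G$ is convex, compact and metrizable.

The following facts about the Monge–Ampère equation are used. An account is given in Figalli (2017, chaps. 2 and 4).

*(M1)* For $g\in\mathcal G$ there is a unique convex $w_g\in C(\overline\Omega)$ that vanishes on $\partial\Omega$ and solves $\det D^2w=g$ in the sense of Alexandrov. It satisfies $\sup|w_g|\le c_\Omega(\int_\Omega g)^{1/p}$. If $g_n\to g$ in $\mathcal G$, then $w_{g_n}\to w_g$ locally uniformly.

*(M2)* The function $w_g$ is strictly convex and has a locally Hölder continuous gradient in $\Omega$ (Caffarelli, 1990a, 1991).

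*(M3)* On any open set where $g$ is locally Hölder continuous, $w_g$ is $C^2$ and solves the equation pointwise (Caffarelli, 1990b).

Put $X_g(z)=z+\nabla w_g(z)$. By convexity, $X_g$ does not decrease distances. Convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients (Rockafellar, 1970, theorem 25.7). Hence $g_n\to g$ implies $X_{g_n}\to X_g$ locally uniformly.

*A fixed point.* Take an open set $E'$ with $E\subseteq E'\subseteq U$ and $m_p(E')<\delta$. Take a smooth $G:U\to[\delta,1]$ equal to $1$ on $E$ and to $\delta$ on $U\setminus E'$. Define continuous functions on $\mathbb R^p$ by

$$G_n=\delta+(G-\delta)\min\{1,\,n\operatorname{dist}(\cdot,U^c)\}\ \text{ on }U,\qquad G_n=\delta\ \text{ outside }U.$$

The map $g\mapsto G_n\circ X_g$ is continuous from $\mathcal G$ to itself. By the Schauder–Tychonoff theorem it has a fixed point $g_n$. The inverse of $X_{g_n}$ has Lipschitz constant one, so it does not increase Lebesgue measure. Therefore

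$$\int_\Omega g_n\le\delta\,m_p(\Omega)+m_p[X_{g_n}^{-1}(E')]\le\delta\,[m_p(\Omega)+1]. \tag{8}$$

Let $g$ be the limit of a subsequence, and write $w=w_g$ and $X=X_g$. Then $g$ also satisfies the final bound in (8). On the open set $X^{-1}(U)$ the subsequence converges locally uniformly to $G\circ X$, which is locally Hölder continuous by *(M2)*. By *(M3)*, $w$ is $C^2$ there and

$$\det D^2w(z)=G[X(z)],\qquad z\in X^{-1}(U). \tag{9}$$

Since $w$ is convex and nonpositive, $|\nabla w|\le\sup|w|$ on $\Omega'$. By *(M1)* and (8), this is at most $\eta$ once $\delta$ is small in terms of $B$ and $\eta$ alone.

*Definition of $Y$.* Let $\bar w$ be the supremum of the tangent affine functions of $w$ at the points of $\Omega'$. It is convex on $\mathbb R^p$, has Lipschitz constant at most $\eta$, and equals $w$ on $\Omega'$. Let $Z(y)$ be the unique minimizer of $\bar w(z)+|z-y|^2/2$, and put $Y(y)=y-Z(y)$. Then $Y(y)$ is a subgradient of $\bar w$ at $Z(y)$. Hence $|Y|\le\eta$ and

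$$[Y(y)-Y(y')]\cdot[Z(y)-Z(y')]\ge0,$$

which is (7).

If $y\in U$, then $z=Z(y)$ lies in $\Omega'$, so $y=X(z)$. By the inverse function theorem, $Y$ is $C^1$ near $y$, with

$$DY(y)=I-[I+D^2w(z)]^{-1}.$$

If moreover $y\in E$, then by (9) the positive semidefinite matrix $D^2w(z)$ has determinant one, so it has an eigenvalue $\lambda\ge1$. The corresponding eigenvalue of $DY(y)$ is $\lambda/(1+\lambda)\ge1/2$. ■
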